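# The exact minimax error of sparse high-dimensional LDA and the efficiency of ℓ1 least squares

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study two-class Gaussian linear discriminant analysis (LDA) with a $q$-sparse discriminant direction when the sample size is only of order $q\log(p/q)$. For an unknown covariance matrix with bounded eigenvalues, we determine the limit of the minimax misclassification error over all classifiers, for every Mahalanobis distance and every condition number. We then prove a bound for $\ell_1$ penalized least squares LDA that requires no restricted eigenvalue condition and remains valid when $q$ exceeds the sample size. When only the variances and the smallest eigenvalue are controlled, a lower bound shows that the efficiency of this rule tends to one as the data become scarce.

**Keywords and phrases:** High-dimensional LDA, Lasso, exact minimax risk, phase transition.

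## 1. Introduction

Sparse LDA classifies $p$-dimensional Gaussian observations from $n$ training points, assuming that the Fisher direction $\Sigma^{-1}\delta$ has at most $q$ nonzero entries. This direction can be estimated without estimating $\Sigma^{-1}$, by linear programming [4] or by $\ell_1$ penalized least squares [14]. Li and Jia [13] showed that the second method, the Lassoed LDA, approaches the Bayes error. They assume bounded eigenvalues, a restricted eigenvalue condition and $q^2\log p=o(n)$. Cai and Zhang [5] found the minimax order of the excess error, which is $q\log p/n$ for fixed separation. A pivotal rule was studied in [9].

All these error bounds require $q\log p$ to be small compared with $n$. Yet for $n=72$ and $p=7129$, the size of a standard leukemia data set, $2q\log(p/q)$ exceeds $n$ already at $q=5$. In this range the Bayes error is out of reach, and a rate does not tell us what error can be reached. Sharp boundaries are known for identity covariance [7, 11] and for sparse precision matrices [8].

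In linear regression, the sharp minimax constant is known for isotropic design and $n\gg q\log(p/q)$ [10]. There is an all-or-nothing transition for binary signals [15], and the minimax prediction risk grows exponentially in $q\log(p/q)/n$ [17].

This paper makes two contributions.

1. Under the eigenvalue conditions of [5, 13], we find the exact limit of the minimax error when $2q\log(p/q)/n\to r\in(0,\infty)$. In particular, we obtain a closed-form boundary for beating random guessing.
2. We show that the relative excess prediction risk of the Lassoed LDA grows at most linearly in $r$, with an explicit slope. No classifier has a smaller slope as $r\to\infty$ when the largest eigenvalue is unrestricted.

Li and Jia stress that the Lasso needs a different analysis in LDA than in regression. The second result shows that it also behaves differently, since the exponential growth found in [17] does not occur.

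Section 2 states the results, Section 3 concludes, and Section 4 contains the proofs.

## 2. Sparse LDA and its exact asymptotic error

We observe $n/2$ independent points from each of $N(\mu^{(1)},\Sigma)$ and $N(\mu^{(2)},\Sigma)$, with labels $y=1$ and $y=-1$. Put
$$\delta=\mu^{(1)}-\mu^{(2)},\quad \nu=\delta/2,\quad \beta^*=\Sigma^{-1}\delta,\quad \Delta^2=\delta^T\Sigma^{-1}\delta,\quad A=\Delta^2/4 .$$
We write $\|b\|_\Sigma^2=b^T\Sigma b$ and $d(x)=x-1-\log x$. The Euclidean norm is $\|\cdot\|$.

### 2.1. Review of the problem

Let $R_n$ be the error of a rule, conditional on the training data, with equal class priors. The Bayes error is $R=\Phi(-\sqrt A)$. For $\gamma\in(0,1]$, consider the parameters with $\|\beta^*\|_0\le q$ and Mahalanobis distance $\Delta>0$ that satisfy
$$\mathcal G:\ \ \gamma I\preceq\Sigma\preceq I,\qquad\qquad \mathcal H:\ \ \Sigma\succeq\gamma I,\ \ \max_j\Sigma_{jj}\le1 .$$
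Up to scaling, $\mathcal G$ imposes the eigenvalue conditions of [5, 13]. The larger class $\mathcal H$ also allows strong common factors.

The minimax error over a class $\Theta$ is $\mathcal R(\Theta)=\inf\sup_\Theta E R_n$. The infimum is over all rules, including nonlinear and randomized ones. The minimax results use two conditions.

**(C1)** $q\to\infty$, $p/q\to\infty$ and $2q\log(p/q)/n\to r\in(0,\infty)$.

**(C2)** $\Delta$ and $\gamma$ are fixed.

### 2.2. The exact minimax error

For $\alpha,c\ge0$ and $s>0$, define
$$I(\alpha,c,s)=\log(V/s)+d(V\vee1),\qquad V=\alpha^2+c^2+s .$$
Let $\mathcal K_r$ be the compact set of triples with
$$c^2+s+\gamma/s\le1+\gamma,\qquad I(\alpha,c,s)\le r. \tag{2.1}$$
The first inequality forces $\gamma\le s\le1$. Set
$$G_r(a)=a^2+\max_{\mathcal K_r}\frac{(\alpha+ca)^2}{s},\qquad a_*=\min\{a\ge0:G_r(a)\ge A\}.$$

**Theorem 2.1.** *Under (C1) and (C2), $\mathcal R(\mathcal G)\to\Phi(-a_*)$.*

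In this formula, $2a$ is the separation along a direction that has been learned. A second, undiscovered sparse feature has class means $\pm\alpha$, loading $c$ on the noise of the learned feature, and residual variance $s$. The first constraint in (2.1) expresses the eigenvalue bounds. The second says that the feature cannot be located from $n$ observations.

Several cases have closed forms. Let
$$\psi_\gamma(r)=\begin{cases}e^r,& r\le\log(1/\gamma),\\ (1+r+\log\gamma)/\gamma,& r>\log(1/\gamma).\end{cases}$$

**Corollary 2.2.**

1. *The limiting minimax error is below $1/2$ if and only if $1+\Delta^2/4>\psi_\gamma(r)$.*
2. *If $\gamma=1$, then $a_*^2=(A-r)_+$.*
3. *If $e^r\le(1+\gamma)^2/(4\gamma)$, then $a_*^2=((1+A)e^{-r}-1)_+$.*
4. *As $\Delta\to\infty$, $\ a_*^2/A\to\max\{e^{-r},\,4\gamma/(1+\gamma)^2\}$.*

The number $4\gamma/(1+\gamma)^2$ is the Kantorovich factor, used in [2] to study rules that ignore correlations. It is the worst-case fraction of $A$ retained by the direction $\delta$. For well separated classes, part 4 therefore gives the exact sample size at which learning correlations starts to improve the worst-case error exponent.

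The upper bound is proved with the following procedure. It uses exponential weights [6], and step 2(a) adapts the pigeonhole argument familiar from spectral proofs of graph regularity lemmas.

**Algorithm 1.** The constants are $\varepsilon\in(0,1)$, $r'>0$, an even integer $m$ and an integer $J$.

1. Hold out $\lceil\sqrt n\rceil$ points per class. Divide the rest into $T\sim n/m$ blocks with $m/2$ points per class. Let $\mathcal N$ be a minimal $\varepsilon$-net of the $q$-sparse unit vectors, consisting of such vectors. Let $\pi_1$ be uniform on $\mathcal N$.
2. For $t=1,\dots,T$:
   - (a) Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\sum_b\pi_t(b)bb^T$. They sum to one, so some $K\in\{1,2,4,\dots,2^{J-1}\}$ has $\lambda_{K+1}+\dots+\lambda_{2K}\le1/J$. Let $\mathcal V_t$ be the span of the first $K$ eigenvectors.
   - (b) Write each $b\in\mathcal N$ as $b_\parallel+b_\perp$, with $b_\parallel\in\mathcal V_t$ and $b_\perp\perp\mathcal V_t$. If $\|b_\perp\|<\varepsilon$, put $f_t(b)=1$.
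   - (c) Otherwise let $v=b_\perp/\|b_\perp\|$, and let $u\in\mathcal V_t$ be a unit vector whose span contains $b_\parallel$. In block $t$, regress $v^Tx$ on an intercept, $y$ and $u^Tx$. Let $m\hat V$ and $m\hat s$ be the centered total and the residual sums of squares. Put
   $$\hat I=\log(\hat V/\hat s)+d(\hat V\vee1),\qquad f_t(b)=\exp\{\tfrac12(1-\varepsilon)m(\hat I\wedge r')\}.$$
   - (d) Put $\pi_{t+1}=\pi_tf_t/Z_t$, where $Z_t=\sum_b\pi_t(b)f_t(b)$.
3. Draw $\lceil\log n\rceil$ independent uniform indices $t$, and let $\mathcal W$ be the sum of their spaces $\mathcal V_t$. Return Fisher's rule, fitted to the held-out points projected on $\mathcal W$.

### 2.3. ℓ1 least squares at every sample size

Let $Y$ and $X$ be the centered labels and design matrix, and let
$$\hat\beta\in\arg\min_b F(b),\qquad F(b)=\|Y-Xb\|+\tau\|b\|_1 .$$
This is the square-root form [1] of the Lassoed LDA. If its residual is nonzero, it solves the problem in [13, 14] with $\lambda=\tau\|Y-X\hat\beta\|/n$. A new point $x$ is classified by the sign of $(x-\hat\mu)^T\hat\beta$, where $\hat\mu$ is the overall sample mean.

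The prediction risk $L(b)=(1-\nu^Tb)^2+\|b\|_\Sigma^2$ is minimized at $\tilde\beta=\Sigma^{-1}\nu/(1+A)$, and $L(\tilde\beta)=1/(1+A)$.

**Theorem 2.3.** *Fix $\gamma$. Suppose that $n\to\infty$, $\tau\to\infty$ and $pe^{-\tau^2/2}=O(n\wedge q\tau^2)$. Put $k=q\tau^2/(\gamma n)$. Along any sequence of parameters in $\mathcal H$, with $q$ and $\Delta$ otherwise arbitrary,*
$$L(\hat\beta)/L(\tilde\beta)\le1+(1+o_P(1))\,k. \tag{2.2}$$
*If $A\ge(1+\varepsilon)k$ for a fixed $\varepsilon>0$, then with probability tending to one*
$$R_n\le\Phi\left(-\sqrt{\frac{1+A}{1+(1+\varepsilon)k}-1}\right). \tag{2.3}$$

The choice $\tau^2=2\log p$ is allowed whenever $p\to\infty$. It gives
$$\|\hat\beta-\tilde\beta\|^2\le(2+o_P(1))\frac{q\log p}{\gamma^2n(1+A)},$$
even for $q>n$, where the restricted eigenvalue condition must fail.

Suppose also that $\Delta$ is bounded away from zero and $\Delta^2q\log p=o(n)$. The derivative of $\log\Phi(-\sqrt x)$ is bounded on $[x_0,\infty)$ for each $x_0>0$, so (2.3) gives $R_n/R-1=O_P(\Delta^2q\log p/n)$. The corresponding bound in [13] is $\Delta^3\sqrt{q\log p/n}$.

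Under (C1) we may take $\tau^2=2\log(p/n)$, which involves no unknown quantity. Then $k\to r/\gamma$, and this value is close to the best possible.

**Theorem 2.4.** *Under (C1) and (C2), with $\gamma<1$,*
$$\liminf\mathcal R(\mathcal H)\ge\Phi\left(-\sqrt{\Big(\frac{1+A}{\psi_\gamma(r)}-1\Big)_+}\right).$$

The linear branch of $\psi_\gamma$ is tangent to $e^r$, so
$$\psi_\gamma(r)\ge1+\frac{r-d(\gamma)}{\gamma}.$$
Let $r>d(\gamma)$, and suppose that some rule guarantees a limiting error below $1/2$ over $\mathcal H$ with $n$ observations. Then the Lassoed LDA guarantees the same error with $n/(1-d(\gamma)/r)$ observations. Its efficiency thus tends to one as $r\to\infty$ or $\gamma\to1$, whatever the value of $\Delta$. For $\gamma=1/2$ and $r=4$, about 5% more data suffice to match the best rule of any computational cost.

## 3. Conclusions

Theorem 2.1 gives the best achievable error of sparse LDA under the usual eigenvalue conditions, at sample sizes where the Bayes error is unattainable. Theorems 2.3 and 2.4 show that $\ell_1$ least squares remains effective at such sample sizes, and that it is nearly minimax over $\mathcal H$ when $r$ is large.

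Two questions are not settled here. Algorithm 1 takes exponential time, and we do not show that $\Phi(-a_*)$ is attainable in polynomial time. Over $\mathcal H$, our bounds agree to first order as $r\to\infty$, but they only bracket the minimax error at fixed $r$.

## 4. Appendix

We first prove the upper bound in Theorem 2.1, then both lower bounds, and finally Corollary 2.2 and Theorem 2.3.

### 4.1. Proof of the upper bound in Theorem 2.1

For $b\ne0$ put $a(b)=|\nu^Tb|/\|b\|_\Sigma$, and let $a(\mathcal V)$ be its maximum over a subspace $\mathcal V$. The Bayes error after projection on $\mathcal V$ is $\Phi(-a(\mathcal V))$.

**Lemma 4.1.** *Let $\gamma I\preceq\Sigma\preceq I$, and let $u,v$ be orthonormal. Put*
$$\alpha=|v^T\nu|,\qquad c=|v^T\Sigma u|/\|u\|_\Sigma,\qquad s=\|v\|_\Sigma^2-c^2. \tag{4.1}$$
*Then $c^2+s+\gamma/s\le1+\gamma$ and*
$$a(\mathrm{span}(u,v))^2\le a(u)^2+(\alpha+c\,a(u))^2/s .$$

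*Proof.* Let $\Gamma$ be the within-class covariance of $(u^Tx,v^Tx)$. Its eigenvalues lie in $[\gamma,1]$, so $\Gamma+\gamma\Gamma^{-1}\preceq(1+\gamma)I$. The second diagonal entry of this inequality is the first claim.

The within-class residual of $v^Tx$ on $u^Tx$ is independent of $u^Tx$ given the label. It has variance $s$, and half the difference of its class means is at most $\alpha+c\,a(u)$ in absolute value. This gives the second claim. □

If $a_*=0$, random guessing proves the upper bound. Otherwise fix $0<a_0<a_*$, so that $G_r(a_0)<A$. All estimates below are uniform over $\mathcal G$.

**Step one: choice of $r'$, $\varepsilon$ and $m$.** By compactness, $G_{r'}(a_0)\downarrow G_r(a_0)$ as $r'\downarrow r$. Choose $r'>r$, and then a small $\varepsilon$, such that
$$G_{r'}(a_0)<A(1-4\varepsilon^2/\gamma),\qquad r+\varepsilon<(1-\varepsilon)(r'-\varepsilon). \tag{4.2}$$

Fix an orthonormal pair $u,v$ with parameters (4.1). Center one block and express it in an orthonormal basis of $\mathbf 1^\perp\cong\mathbb R^{m-1}$. Its label vector $Y$ has $\|Y\|^2=m$, and its design matrix satisfies
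$$Xu=(u^T\nu)Y+\|u\|_\Sigma\, g_0,\qquad Xv=\pm\alpha Y\pm c\,g_0+\sqrt s\,g_1, \tag{4.3}$$
where $g_0,g_1$ are independent standard normal vectors.

Here $\alpha^2\le\|\nu\|^2\le A$ and $\gamma\le s\le c^2+s\le1$. Hence $(\hat V,\hat s)\to(V,s)$ in probability as $m\to\infty$, uniformly in the parameters. Since $\hat I\ge0$, we can fix $m$ such that, for all pairs $u,v$,
$$E(\hat I\wedge r')\ge (I(\alpha,c,s)\wedge r')-\varepsilon,\qquad \varepsilon m\ge6,\qquad \log(6/\varepsilon^2)\le\varepsilon m/2. \tag{4.4}$$
This choice does not depend on $J$.

**Step two: the normalizers are bounded in mean.** Consider the reference law obtained by setting $\alpha=c=0$ in (4.3). Under it, $\hat s/\hat V\sim\mathrm{Beta}((m-3)/2,1)$ is independent of $\hat V$, and
$$E(\hat V/\hat s)^{(1-\varepsilon)m/2}=\frac{m-3}{\varepsilon m-3}\le\frac2\varepsilon .$$
Since $s\le1$, the variable $m\hat V$ is stochastically smaller than $\chi^2_m$. Chernoff's bound gives $P(\frac m2d(\hat V\vee1)>x)\le e^{-x}$ for $x\ge0$. Thus $Ef_t(b)\le2/\varepsilon^2$ under the reference law.

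The Kullback–Leibler divergence of (4.3) from the reference law is at most $m(\alpha^2+c^2)/(2\gamma)$. Let $E_t$ denote expectation given the first $t-1$ blocks. For $\|b_\perp\|\ge\varepsilon$, Pinsker's inequality gives
$$E_tf_t(b)\le2/\varepsilon^2+e^{mr'/2}\sqrt{m(\alpha^2+c^2)/\gamma}. \tag{4.5}$$

Let $P$ be the orthogonal projection on $\mathcal V_t$. For such $b$,
$$\alpha^2+c^2\le\varepsilon^{-2}\{(\nu^Tb_\perp)^2+\gamma^{-1}\|P\Sigma b_\perp\|^2\}.$$
The matrix $\sum_b\pi_t(b)b_\perp b_\perp^T$ has leading eigenvalues $\lambda_{K+1},\lambda_{K+2},\dots$. The matrix $\Sigma P\Sigma$ has rank $K$ and lies between $0$ and $I$. Therefore
$$\sum_b\pi_t(b)(\nu^Tb_\perp)^2\le\frac AJ,\qquad \sum_b\pi_t(b)\|P\Sigma b_\perp\|^2\le\sum_{i=K+1}^{2K}\lambda_i\le\frac1J .$$
Average (4.5) over $\pi_t$ and apply Jensen's inequality, recalling that $f_t=1$ for the remaining $b$. For a sufficiently large constant $J$,
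$$E_tZ_t\le3/\varepsilon^2. \tag{4.6}$$

**Step three: a poor subspace makes the true direction gain weight.** Let $b^\circ\in\mathcal N$ be within $\varepsilon$ of $\beta^*/\|\beta^*\|$. The ratio $a(b)^2/A$ is the squared cosine between $b$ and $\beta^*$ in the $\Sigma$ inner product. Hence every $b$ within $2\varepsilon$ of $\beta^*/\|\beta^*\|$ satisfies
$$a(b)^2\ge A(1-4\varepsilon^2/\gamma)>G_{r'}(a_0)\ge a_0^2. \tag{4.7}$$

Call $t$ *bad* if $a(\mathcal V_t)\le a_0$. This is determined by the first $t-1$ blocks. At a bad time $\|b^\circ_\perp\|\ge\varepsilon$, since otherwise (4.7) would apply to $b^\circ_\parallel\in\mathcal V_t$.

At a bad time the triple (4.1) associated with $b^\circ$ also has $I>r'$. Otherwise it would belong to $\mathcal K_{r'}$, and Lemma 4.1 would give $a(b^\circ)^2\le G_{r'}(a_0)$, contrary to (4.7). By (4.4),
$$E_t\log f_t(b^\circ)\ge\tfrac m2(1-\varepsilon)(r'-\varepsilon)\,1\{t\text{ is bad}\}. \tag{4.8}$$

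**Step four: conclusion.** Since $\pi_{T+1}(b^\circ)\le1$,
$$\sum_t\log f_t(b^\circ)\le\log|\mathcal N|+\sum_t\log Z_t .$$
The bound $|\mathcal N|\le\binom pq(3/\varepsilon)^q$ gives $\log|\mathcal N|\le(r+o(1))mT/2$. By (4.6), Markov's inequality and (4.4), we have $\sum_t\log Z_t\le\varepsilon mT/2$ with probability at least $1-2^{-T}$.

The terms on the left are bounded, so their sum differs from the sum of their conditional means by $O_P(\sqrt T)$. By (4.8), the fraction of bad times is at most
$$\frac{r+\varepsilon}{(1-\varepsilon)(r'-\varepsilon)}+o_P(1).$$
The constant here is less than one by (4.2). With probability tending to one, some sampled index is not bad, and then $a(\mathcal W)>a_0$.

Finally, $\dim\mathcal W=O(\log n)=o(\sqrt n)$. After projection and whitening, the held-out means and covariance are consistent in Euclidean and operator norm. Fisher's rule is affine invariant, so its error is $\Phi(-a(\mathcal W))+o_P(1)$. Thus $\limsup\mathcal R(\mathcal G)\le\Phi(-a_0)$. Let $a_0\uparrow a_*$. □

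### 4.2. Proof of the lower bounds in Theorems 2.1 and 2.4

#### 4.2.1. A hidden sparse feature

Sparse directions of reduced variance were used for computational lower bounds in [3, 12]. Comparing a planted mixture with a null law in Kullback–Leibler divergence follows the approach of [15].

Fix $a,\alpha,c\ge0$, $\theta>0$, $0<s\le s_0$ and an integer $M\ge1$. Call the first $M$ coordinates *visible* and the others *hidden*. Let $u$ be the unit vector with entries $M^{-1/2}$ on the visible coordinates.

Form $q'=q-M$ disjoint groups of $B=\lfloor(p-M)/q'\rfloor$ hidden coordinates. Let $S$ contain one independent uniform coordinate from each group, and put $v=1_S/\sqrt{q'}$. Given $S$, an observation with label $y$ is
$$x=\sqrt\theta\,(ay+z_0)\,u+(\alpha y-cz_0+\sqrt s\,z_1)\,v+z'. \tag{4.9}$$
Here $z_0,z_1,z'$ are independent, $z_0$ and $z_1$ are standard normal, and
$$z'\sim N\big(0,\ \gamma(I_{\rm vis}-uu^T)+s_0(I_{\rm hid}-vv^T)\big).$$

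The plane spanned by $u,v$ contains $\nu$ and is invariant under $\Sigma$, which acts on it as
$$\Gamma=\begin{pmatrix}\theta&-c\sqrt\theta\\-c\sqrt\theta&c^2+s\end{pmatrix}.$$
So $\beta^*$ is $q$-sparse, and $\Delta^2/4=a^2+(\alpha+ca)^2/s$.

**Lemma 4.2.** *Assume (C1), put $V=\alpha^2+c^2+s$, and suppose that*
$$I_0:=\log(V/s)+d(V/s_0)=\frac{\alpha^2+c^2}{s_0}+d(s/s_0)<r .$$
*Then the expected error of every rule, averaged over $S$, is at least $\Phi(-a)-o(1)$.*

*Proof.* Choose $\varepsilon\in(0,1)$ with $(1+\varepsilon)^2I_0<r$. Append $\lceil\varepsilon n\rceil$ test observations with independent uniform labels, making $N$ observations in total. Let $P$ be their joint law, labels included, averaged over $S$. Let $Q$ be the law obtained by replacing all hidden entries by independent $N(0,s_0)$ variables. We first show that $\mathrm{KL}(P\|Q)=o(n)$.

Condition on the labels and visible coordinates. These have the same law under $P$ and $Q$, and they determine $w_i=\alpha y_i-cz_{0i}$. For $U\subseteq S$, let $\Lambda_U$ be the likelihood ratio, relative to $Q$, of the columns in $U$ given $S$. This function is the same for all $S$ containing $U$.

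Put $\rho=|U|/q'$. After division by $\sqrt{s_0}$, row $i$ of these columns differs from a standard normal vector in one direction only. In that direction its mean is $\eta=w_i\sqrt{\rho/s_0}$ and its variance is $1-\zeta$, where $\zeta=\rho(1-s/s_0)$. If $\ell$ is the likelihood ratio of this row, Gaussian integration gives, under the planted law,
$$\begin{aligned}\log E\ell^{\varepsilon}&=-\frac\varepsilon2\log(1-\zeta)-\frac12\log(1+\varepsilon\zeta)+\frac{\varepsilon(1+\varepsilon)\eta^2}{2(1+\varepsilon\zeta)}\\&\le\frac{\varepsilon(1+\varepsilon)}2\{d(1-\zeta)+\eta^2\}.\end{aligned}$$
We used $\log(1+x)\ge x-x^2/2$ and $\zeta^2/2\le d(1-\zeta)$. By convexity, $d(1-\zeta)\le\rho\,d(s/s_0)$. Hence
$$E\Lambda_U^\varepsilon\le e^{\varepsilon(1+\varepsilon)\rho W/2},\qquad W=\sum_{i=1}^N\{w_i^2/s_0+d(s/s_0)\}. \tag{4.10}$$

The conditional divergence is $E\log E_{S'}\Lambda_{S'}$, where $S'$ is an independent copy of $S$. Integrating out the columns outside $S$ turns $\Lambda_{S'}$ into $\Lambda_{S\cap S'}$. Also, $S\cap S'=U$ has probability at most $B^{-|U|}$ given $S$. Jensen's inequality, the subadditivity of $x^\varepsilon$ and (4.10) bound the conditional divergence by
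$$\begin{aligned}E\log\sum_{U\subseteq S}B^{-|U|}\Lambda_U&\le\frac1\varepsilon\log\sum_{U\subseteq S}B^{-\varepsilon|U|}E\Lambda_U^\varepsilon\\&\le\frac{q'\log2}\varepsilon+\Big(\frac{(1+\varepsilon)W}2-q'\log B\Big)_+ .\end{aligned}$$
Now $q'=o(n)$, $q'\log B\sim rn/2$, and $W/n\to(1+\varepsilon)I_0$ in $L^1$. Taking expectations gives $\mathrm{KL}(P\|Q)=o(n)$.

The observations are independent under $Q$, and the test observations are exchangeable under $P$. The chain rule therefore gives
$$\lceil\varepsilon n\rceil\,E\,\mathrm{KL}(P_{n+1\mid\rm training}\|Q_{n+1})\le\mathrm{KL}(P\|Q)=o(n).$$
By Pinsker's inequality, the conditional law of a labelled test point is within $o(1)$ of $Q_{n+1}$ in expected total variation. Under $Q_{n+1}$, every rule has error at least $\Phi(-a)$. □

#### 4.2.2. The lower bound in Theorem 2.1

The function $G_r$ is continuous and strictly increasing. Since $(\sqrt r,0,1)\in\mathcal K_r$, we have $a_*<\sqrt A$.

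Fix $a\in(a_*,\sqrt A)$. Some triple in $\mathcal K_r$ has $a^2+(\alpha+ca)^2/s>A$. Multiply $(\alpha,c)$ by a factor in $(0,1)$ to obtain equality. The new triple satisfies (2.1) with $I<r$.

In (4.9) take $M=1$, $\theta=\gamma/s$ and $s_0=V\wedge1\in[s,1]$. Then $I_0=I<r$. Moreover $\det\Gamma=\gamma$ and $\operatorname{tr}\Gamma\le1+\gamma$, so the eigenvalues of $\Gamma$ lie in $[\gamma,1]$. All these models belong to $\mathcal G$. Apply Lemma 4.2 and let $a\downarrow a_*$. □

#### 4.2.3. Proof of Theorem 2.4

The number $\psi=\psi_\gamma(r)$ is the unique solution of
$$\log\psi+d(\gamma\psi\vee1)=r. \tag{4.11}$$
Fix $0<\ell<\min(A,\psi-1)$. Take $s\in(\gamma,1)$ close to $\gamma$ and put $V=s(1+\ell)$. Take $s_0\in[s,1)$ close to $V\wedge1$. By (4.11), these choices can be made so that $I_0<r$.

Define $a,\alpha,c\ge0$ by
$$1+a^2=\frac{1+A}{1+\ell},\qquad\alpha^2=\frac{s\ell}{1+a^2},\qquad c=a\alpha .$$
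Then $\alpha^2+c^2+s=V$ and $a^2+(\alpha+ca)^2/s=A$.

Take $\theta=\gamma+M(1-\gamma)$, so that every visible variance equals one. We have
$$\det(\Gamma-\gamma I)=\theta(s-\gamma)-\gamma(c^2+s-\gamma),$$
so $\Gamma\succeq\gamma I$ for a large constant $M$. The hidden variances are $s_0+O(1/q)$, which is eventually below one. The models therefore belong to $\mathcal H$. Apply Lemma 4.2 and let $\ell\uparrow\min(A,\psi-1)$. □

### 4.3. Proof of Corollary 2.2

On $\mathcal K_r$ we have $s\ge\gamma$, so (4.11) gives $V/s\le\psi_\gamma(r)$. Equality is attained with $c=0$ and $s=\gamma$. Thus $G_r(0)=\psi_\gamma(r)-1$, which proves part 1.

If $\gamma=1$, then (2.1) reduces to $c=0$, $s=1$ and $\alpha^2\le r$. This proves part 2.

Put $C=(1+\gamma)^2/(4\gamma)$. The constraints (2.1) imply
$$(\alpha^2+c^2)/s\le e^r-1,\qquad 1+c^2/s\le(1+\gamma)/s-\gamma/s^2\le C .$$
Conversely, for $s=2\gamma/(1+\gamma)$, every pair with $(\alpha^2+c^2)/s\le(e^r\wedge C)-1$ has $V\le1$ and satisfies (2.1).

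If $e^r\le C$, the Cauchy–Schwarz inequality now gives $1+G_r(a)=e^r(1+a^2)$, which is part 3. In general $G_r(a)/a^2\to e^r\wedge C$ as $a\to\infty$, which is part 4. □

### 4.4. Proof of Theorem 2.3

We use the convex Gaussian min-max theorem, an extension of Gordon's comparison inequality.

**Lemma 4.3** ([16]). *Let the matrix $G$ and the vectors $g,h$ have independent standard normal entries. Let $\mathcal S,\mathcal U$ be compact, $f$ continuous and $\mathsf T$ linear. Put*
$$\begin{aligned}M_1&=\min_{b\in\mathcal S}\max_{w\in\mathcal U}\{w^TG\mathsf Tb+f(b,w)\},\\ M_2&=\min_{b\in\mathcal S}\max_{w\in\mathcal U}\{\|\mathsf Tb\|h^Tw-\|w\|g^T\mathsf Tb+f(b,w)\}.\end{aligned}$$
*Then $P(M_1<x)\le2P(M_2\le x)$ for all $x$. If both sets are convex and $f$ is convex-concave, then also $P(M_1>x)\le2P(M_2\ge x)$.*

The published statement has $\mathsf T=I$. The form above follows by applying it to the image of $\mathcal S$ under the injective map $b\mapsto(\mathsf Tb,\eta b)$ and letting $\eta\downarrow0$.

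**Step one: separate the Fisher direction.** In an orthonormal basis of $\mathbf 1^\perp$ we have $X=Y\nu^T+Z$. Here $\|Y\|^2=n$, and $Z$ has $n-1$ independent $N(0,\Sigma)$ rows.

Let $\bar\beta=\Sigma^{-1}\nu/\sqrt A$. In this proof we write $b=t\bar\beta+b_\perp$, with $t=\bar\beta^T\Sigma b$. Then
$$Xb=tU+Zb_\perp,\qquad U=\sqrt A\,Y+z,$$
where $z=Z\bar\beta$ is standard normal and independent of the map $b\mapsto Zb_\perp$. Define
$$B^2=\frac{\|U\|^2}n,\qquad\hat t=\frac{Y^TU}{\|U\|^2},\qquad\sigma^2=\frac{\|Y-\hat tU\|^2}n,\qquad b^\circ=\hat t\bar\beta .$$

We have $\sigma^2+\hat t^2B^2=1$, and $n^2\sigma^2B^2$ is the Gram determinant of $(Y,z)$. Put $t_*=\sqrt A/(1+A)$, so that $\tilde\beta=t_*\bar\beta$. Both $Y^Tz$ and $\|z\|^2-n$ are $O_P(\sqrt n)$. Hence, uniformly in $A$,
$$\frac{B^2}{1+A}=1+o_P(1),\qquad\sigma B=1+o_P(1),\qquad(1+A)|\hat t-t_*|=O_P(n^{-1/2}). \tag{4.12}$$
The last estimate uses the identity
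$$(1+A)(Y-t_*U)^TU=\sqrt A\,(n-\|z\|^2)+(1-A)Y^Tz .$$

Condition on $z$ in a set of probability tending to one on which $\sigma B\to1$. Put
$$D(b)^2=\frac{B^2(t-\hat t)^2+\|b_\perp\|_\Sigma^2}{\sigma^2},\qquad Q(b)=\sigma\sqrt n\sqrt{1+D(b)^2}.$$
Fix $\varepsilon\in(0,1)$. Let $D_0=(1+3\varepsilon)\sqrt k$ and $\mathcal C=\{b:D(b)\le D_0\}$.

Write the norm in $F$ as a maximum over the unit ball, and take $\mathsf Tb=\Sigma^{1/2}b_\perp$ in Lemma 4.3. The auxiliary objective is
$$\phi(b)=\Big(\big\|Y-tU+\|b_\perp\|_\Sigma h\big\|-\xi^Tb\Big)_++\tau\|b\|_1,\qquad\xi=\mathsf T^Tg .$$
Each $\xi_j$ is centered normal with variance at most one, and $\xi^Tb^\circ=0$.

The projection of $h$ on the span of $Y,U$ has norm $O_P(1)$, and the remainder has norm $\sqrt n+O_P(1)$. Put $H(b)=\tau\|b\|_1-\xi^Tb$. Then, uniformly on $\mathcal C$,
$$\phi=\phi_0+O_P(\sigma D_0),\qquad\phi_0(b)=\max\{Q(b)+H(b),\ \tau\|b\|_1\}. \tag{4.13}$$

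**Step two: the possible saving in penalty is bounded.** This step is specific to LDA. For $\lambda\in[0,1]$,
$$\|b^\circ-\lambda b\|_\Sigma^2=\{(1-\lambda)\hat t-\lambda(t-\hat t)\}^2+\lambda^2\|b_\perp\|_\Sigma^2 .$$
Since $\hat t^2/\sigma^2+1/B^2=(\sigma B)^{-2}\to1$, the Cauchy–Schwarz inequality yields
$$\|b^\circ-\lambda b\|_\Sigma^2\le(1+o(1))\,\sigma^2\{(1-\lambda)^2+\lambda^2D(b)^2\}. \tag{4.14}$$
At $\lambda=1/(1+D^2)$ the expression in braces equals $D^2/(1+D^2)$, which stays bounded however large $D$ is.

Write $\xi=\xi'+\xi''$, where $\xi'$ is $\xi$ clipped coordinatewise to $[-\tau,\tau]$. Let $S$ be the support of $\beta^*$. Then
$$E\|\xi_S\|^2\le q=o(q\tau^2),\qquad E\|\xi''\|^2\le2pe^{-\tau^2/2}/\tau^3=o(n(k\wedge1)).$$
Each function $x\mapsto\tau|x|-\xi'_jx$ is nonnegative, positively homogeneous and $(\tau+|\xi_j|)$-Lipschitz. Since $b^\circ$ is supported on $S$, it follows that for all $\lambda\in[0,1]$,
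$$H(b^\circ)-H(b)\le(\tau\sqrt q+\|\xi_S\|)\,\|b^\circ-\lambda b\|+\|\xi''\|\,\|b^\circ-b\| .$$

Use $\Sigma\succeq\gamma I$ and apply (4.14), with $\lambda=1/(1+D_0^2)$ in the first term and $\lambda=1$ in the second. Put $\kappa=\sigma\sqrt n/\sqrt{1+D_0^2}$. With probability tending to one,
$$H(b^\circ)-H(b)\le(1+\varepsilon)\kappa\sqrt k\,D_0\qquad\text{for all }b\in\partial\mathcal C. \tag{4.15}$$

**Step three: every boundary point can be improved.** Assume (4.15). For $b\in\partial\mathcal C$ let $b'=(1-\eta)b+\eta b^\circ$, where $\eta D_0=\varepsilon\sqrt k$. Then $D(b')=(1+2\varepsilon)\sqrt k$, and
$$Q(b)-Q(b')\ge\varepsilon(1+2\varepsilon)\kappa k,\qquad H(b')-H(b)\le\varepsilon(1+\varepsilon)\kappa k .$$
The second bound uses the convexity of $H$. Thus $Q(b')+H(b')\le\phi_0(b)-\varepsilon^2\kappa k$.

For the other term in the maximum, note that $Q(b)=\kappa(1+D_0^2)$. By (4.15),
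$$\tau\|b^\circ\|_1=H(b^\circ)\le\phi_0(b)-Q(b)+(1+\varepsilon)\kappa\sqrt k\,D_0\le\phi_0(b)-\varepsilon\kappa\sqrt k\,D_0 .$$
By convexity, $\tau\|b'\|_1\le\phi_0(b)-\varepsilon^2\kappa k$. Consequently
$$\min_{\partial\mathcal C}\phi_0-\min_{\mathcal C}\phi_0\ge\varepsilon^2\kappa k. \tag{4.16}$$

The ratio $\kappa k/(\sigma D_0)$ is of order $\sqrt{n(k\wedge1)}$, which tends to infinity. The minima of $\phi$ over $\mathcal C$ and $\partial\mathcal C$ are $\sqrt2\,\sigma D_0$-Lipschitz in $(g,h)$. By Gaussian concentration, each is within $O_P(\sigma D_0)$ of its median. By (4.13) and (4.16), the median for $\partial\mathcal C$ eventually exceeds that for $\mathcal C$ by at least $\varepsilon^2\kappa k/2$.

Apply the two parts of Lemma 4.3 at the points that divide this gap into thirds. They give $\min_{\mathcal C}F<\min_{\partial\mathcal C}F$ with probability tending to one. Since $F$ is convex, all its minimizers then lie in $\mathcal C$.

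**Step four: prediction and classification.** Direct calculation gives
$$L(b)/L(\tilde\beta)-1=(1+A)\{(1+A)(t-t_*)^2+\|b_\perp\|_\Sigma^2\}.$$
By (4.12), the square root of the right side is at most $(1+o_P(1))D(b)+O_P(n^{-1/2})$. Since $nk\to\infty$ and $\varepsilon$ is arbitrary, (2.2) follows.

Now let $\varepsilon$ be as in (2.3), and put $k'=(1+\varepsilon/2)k$. With probability tending to one, $L(\hat\beta)\le(1+k')/(1+A)<1$. Then $a=\nu^T\hat\beta/\|\hat\beta\|_\Sigma$ is positive. The minimum of $L$ over multiples of $\hat\beta$ is $1/(1+a^2)$, so
$$1+a^2\ge(1+A)/(1+k').$$

The mean $\hat\mu$ is independent of the centered data. Hence
$$R_n=\tfrac12\Phi(-a+\zeta)+\tfrac12\Phi(-a-\zeta),$$
where $\zeta\sim N(0,1/n)$ given $\hat\beta$.

Compare the equal mixture of $N(\pm\zeta,1)$ with $N(0,e^{\zeta^2})$. The ratio of their densities is $\cosh(\zeta x)\exp\{-(1-e^{-\zeta^2})x^2/2\}$. Since $x^{-2}\log\cosh(\zeta x)$ decreases on $(0,\infty)$, this ratio crosses one at most once there, and from above. Both laws give mass $1/2$ to $(0,\infty)$. Therefore $R_n\le\Phi(-ae^{-\zeta^2/2})$.

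Finally, $\zeta^2=o_P(k\wedge1)$. With probability tending to one,
$$1+a^2e^{-\zeta^2}\ge(1+a^2)e^{-\zeta^2}\ge\frac{1+A}{1+(1+\varepsilon)k},$$
which proves (2.3). □
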